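# A short proof of the limit theorem for the improved estimator in longitudinal time-varying nonparametric models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, You and Lian (2017) estimate a bivariate mean function from longitudinal data by de-correlating the responses with pilot residuals and smoothing again. We give a short, self-contained proof of their main theorem, the asymptotic normality of this estimator at an interior point. The proof rests on one matrix identity and on counting design points in small rectangles. It needs no limit theory for the pilot, no rate for the fitted autoregressive coefficients, and only two error moments. The printed theorem needs two corrections. We replace its bias terms for the two slopes, and we add a condition that the position of one visit cannot pin down that of a later visit. We show that the printed statement fails without either change. Otherwise we use the original assumptions and the conventions implicit in them, such as a mean-zero kernel and a bounded exogenous design.

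**AMS 2000 classifications:** primary 62G08; secondary 62G20

**Key words and phrases:** Asymptotic normality; Local linear smoothing; Longitudinal data; Modified Cholesky decomposition; Schur test.

## 1 Introduction

Repeated measurements on one subject are usually correlated, and a smoother that ignores this can lose efficiency. We consider the model of Jiang and Wang [3],

$$Y(t)=\mu(t,Z(t))+\varepsilon(t), \tag{1}$$

in which the effect of the covariate $Z$ may change with time. The modified Cholesky decomposition of Pourahmadi [10] writes each error as a regression on the earlier errors of the same subject plus an innovation. Liu, You and Lian [6] estimate that regression from pilot residuals, subtract it from the responses, and smooth again. Their main result, [6, Theorem 3], says that the new estimator is asymptotically normal, with a variance governed by the innovations alone.

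Such procedures have a substantial history. Xiao et al. [14] pre-whitened a time series regression with estimated residuals. Martins-Filho and Yao [8] treated a general parametric error covariance, and Su et al. [12] extended that work to several regressors and to slopes. For longitudinal data, Yao and Li [15] combined the Cholesky decomposition with profile least squares, and Liu and Li [5] used the decomposition in varying-coefficient models.

The difficulty is to show that the error of the pilot does not reach the limit. The proof in [6] starts from uniform convergence theorems for kernel estimators [7, 9] and a limit theorem for the pilot. It then proves root-$N$ normality of the autoregressive coefficients, using lemmas from [4]. Finally it inserts an expansion of the pilot into the second smoother and bounds the resulting multiple kernel sums.

Our proof needs none of these steps. The second smoother uses the pilot only at visits that precede a visit near the target point, and those visits make up a vanishing fraction of every pilot window. The corresponding rows of the pilot matrix therefore have bounded row sums and vanishing column sums, so their operator norm tends to zero. The autoregressive coefficients need only be consistent, because their error multiplies a term that already has the order of the standard deviation.

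The ingredients are classical. Bounding local polynomial weights through the smallest eigenvalue of the local design matrix follows Tsybakov [13, Section 1.6]. Control of the column sums of a smoother is in the spirit of Stone [11]. The idea that a consistent covariance estimate can suffice in a two-step smoother is also not new; compare [8]. What we contribute is the norm bound on the selected rows and the short proof that it allows.

Theorem 3 of [6] is false as printed, so we prove a corrected statement. The formulas for the limiting covariance and for the bias of the estimated mean are unchanged. The slope biases are corrected (Remark 2), and one condition on the within-subject design is added, which cannot simply be omitted (Proposition 1). We do not treat the separate model identification results of [6].

Section 2 describes the estimators and states the theorem. Section 3 gives the counterexample, and Section 4 concludes. The proofs are in the Appendix.

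## 2 Estimation methodology

### 2.1 The pilot estimator

Subject $i\in\{1,\dots,n\}$ is observed at $m_i$ points $X_{ij}=(t_{ij},Z_{ij})$, with responses $Y_{ij}=\mu(X_{ij})+\varepsilon_{ij}$. Subjects are independent, and $N=m_1+\dots+m_n$. We index observations by $\alpha=(i,j)$ and stack the $Y_\alpha$, $\mu(X_\alpha)$ and $\varepsilon_\alpha$ into $N$-vectors $Y$, $\boldsymbol\mu$ and $\varepsilon$.

Stage $s\in\{1,2\}$ uses a kernel $K$ and bandwidths $h_{t,s},h_{z,s}$. Put

$$N_s=Nh_{t,s}h_{z,s},\qquad \rho_s=h_{t,s}^2+h_{z,s}^2,\qquad H_s=\operatorname{diag}(1,h_{t,s},h_{z,s}).$$

Let $p(u,v)=(1,u,v)^\top$ and $\mathcal K(u,v)=K(u)K(v)$. For $y=(y_1,y_2)$ define

$$\xi_{s\alpha}(y)=\Big(\frac{t_\alpha-y_1}{h_{t,s}},\frac{Z_\alpha-y_2}{h_{z,s}}\Big),\qquad G_s(y)=\frac1{N_s}\sum_\alpha (pp^\top\mathcal K)(\xi_{s\alpha}(y)),$$

$$w_{s\alpha}(y)=\frac1{N_s}G_s(y)^{-1}(p\mathcal K)(\xi_{s\alpha}(y)).$$

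The local linear fit [1] of the level and the two slopes at $y$ is $H_s^{-1}\sum_\alpha w_{s\alpha}(y)Y_\alpha$. The weights reproduce affine functions:

$$\sum_\alpha w_{s\alpha}(y)\,p(\xi_{s\alpha}(y))^\top=I_3. \tag{2}$$

Let $L$ be the $N\times N$ matrix whose entry $L_{\alpha\alpha'}$ is the first coordinate of $w_{1\alpha'}(X_\alpha)$. The pilot fitted values are $LY$, and the residuals are $\hat\varepsilon=Y-LY$.

### 2.2 Fitting the within-subject correlation

As in [6], the errors satisfy

$$\varepsilon_{ij}=\sum_{k<j}\big(W_{j,k}^{(i)\top}\theta\big)\varepsilon_{ik}+e_{ij},$$

where the $W^{(i)}_{j,k}\in\mathbb R^q$ are observed. For $\ell\le q$, let $B_\ell$ be the $N\times N$ matrix with the $\ell$th coordinate of $W^{(i)}_{j,k}$ in position $((i,j),(i,k))$ for $k<j$, and zeros elsewhere. With $A=\sum_\ell\theta_\ell B_\ell$ and $\Pi=(B_1\varepsilon,\dots,B_q\varepsilon)$, the model reads

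$$\varepsilon=A\varepsilon+e=\Pi\theta+e. \tag{3}$$

Put $\hat\Pi=(B_1\hat\varepsilon,\dots,B_q\hat\varepsilon)$. The least squares estimator of [6] is $\hat\theta=(\hat\Pi^\top\hat\Pi)^{-1}\hat\Pi^\top\hat\varepsilon$, and we write $\hat A=\sum_\ell\hat\theta_\ell B_\ell$.

### 2.3 The improved estimator and its limit distribution

Fix $x=(t,z)$, and let $\beta=(\mu,\mu_t,\mu_z)^\top$ at $x$, where subscripts on $\mu$ denote partial derivatives. Let $\Gamma$ be the $3\times N$ matrix with columns $\gamma_\alpha=w_{2\alpha}(x)$. The improved estimator $\hat\beta^I$ of [6] is given by

$$H_2\hat\beta^I=\Gamma Y^*,\qquad Y^*=Y-\hat A\hat\varepsilon .$$

Its first coordinate is $\hat\mu^I(x)$. All the inverses above exist with probability tending to one, as the proofs show; otherwise the estimators may be defined arbitrarily.

The next six assumptions are those of [6], or weaker.

**Assumption 1:** The average of the $N$ laws of the $X_\alpha$ has a fixed density $f$ on $R=[0,1]\times\mathcal Z$, continuous and bounded away from zero and infinity.

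**Assumption 2:** $K$ is a continuous density that vanishes outside $[-r,r]$.

**Assumption 3:** $\mu$ is twice continuously differentiable on $R$.

**Assumption 4:** $m_i\le m$ for a fixed $m$.

**Assumption 5:** The $e_{ij}$ are iid with mean zero and variance $\sigma_e^2$.

**Assumption 6:** All bandwidths tend to zero, $N_1/\ln N\to\infty$, $h_{t,1}/h_{t,2}\to0$ and $h_{z,1}/h_{z,2}\to0$.

Write $\kappa_j=\int u^jK(u)\,du$ and $\nu_j=\int u^jK^2(u)\,du$. The following conventions are not listed as assumptions in [6], but its formulas and arguments presuppose them. They are in force throughout.

- $\mathcal Z$ is a compact interval, $x$ is interior to $R$, and $\kappa_1=0$.
- The $W^{(i)}_{j,k}$ are uniformly bounded. The design $\mathcal D$, consisting of all $X_{ij}$ and $W^{(i)}_{j,k}$, is independent of $e$.
- $N-n\to\infty$, and $\Lambda=\lim \mathrm E(\Pi^\top\Pi)/(N-n)$ is positive definite, as in [6, Theorem 2].

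The added condition is the following.

**Assumption 7:** As $\delta\to0$,

$$\sup_{i,\;k<j}\ \operatorname{ess\,sup}\ \Pr\big(|X_{ij}-x|\le\delta\mid X_{ik}\big)\to0 .$$

**Remark 1.** Assumption 7 holds whenever $t_{ij}$ has a uniformly bounded conditional density given $X_{ik}$. Suppose that every $X_{ij}$ has density $f$, as in [6]. Then it suffices that the pairs $(X_{ij},X_{ik})$ have uniformly bounded densities. For a time-invariant covariate $Z_i$, it suffices that the triples $(t_{ij},t_{ik},Z_i)$ do. Assumption 6 follows from its counterpart in [6], which forces each bandwidth $h$ to satisfy $h\to0$ and $Nh^2/(\ln N)^2\to\infty$.

With derivatives evaluated at $x$, define

$$b_n=\frac12\begin{pmatrix}\kappa_2(h_{t,2}^2\mu_{tt}+h_{z,2}^2\mu_{zz})\\ (\kappa_3/\kappa_2)\,h_{t,2}^2\mu_{tt}\\ (\kappa_3/\kappa_2)\,h_{z,2}^2\mu_{zz}\end{pmatrix},\qquad 
\mathfrak S=\begin{pmatrix}\nu_0^2&\nu_0\nu_1/\kappa_2&\nu_0\nu_1/\kappa_2\\ \nu_0\nu_1/\kappa_2&\nu_0\nu_2/\kappa_2^2&\nu_1^2/\kappa_2^2\\ \nu_0\nu_1/\kappa_2&\nu_1^2/\kappa_2^2&\nu_0\nu_2/\kappa_2^2\end{pmatrix}.$$

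**Theorem 1.** *Under Assumptions 1–7 and the conventions above, as $n\to\infty$,*

$$\sqrt{N_2}\,\big\{H_2(\hat\beta^I-\beta)-b_n+o_p(\rho_2)\big\}\rightsquigarrow\mathcal N\big(0,\ \sigma_e^2\,\mathfrak S/f(x)\big).$$

*If $\theta=0$, Assumption 7 is not needed.*

As in [6], the term $o_p(\rho_2)$ stands for a random vector of that order. It can be dropped when $N_2\rho_2^2$ is bounded.

**Remark 2.** The last two entries of the bias printed in [6] are $\frac12h_{z,2}^2\mu_{zz}$ and $\frac12h_{t,2}^2\mu_{tt}$. To see that these are incorrect, take iid design points, a symmetric kernel, $\mu(t,z)=z^2$, pilot bandwidths $N^{-1/5}$ and second-stage bandwidths $N^{-1/6}$. After multiplication by $\sqrt{N_2}$, the second entries of the two centerings differ by exactly $1$, while the remainder is negligible. Theorem 1 therefore excludes the printed centering. If $N_2\rho_2^2\to0$, the two centerings are equivalent.

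**Remark 3.** Since $e_{ij}$ is independent of the design and of the earlier errors, $\operatorname{var}(\varepsilon_{ij})\ge\sigma_e^2$. The covariance in Theorem 1 is thus no larger than the one stated in [6, Theorem 1] for the uncorrected smoother, which has the average error variance in place of $\sigma_e^2$. This is the efficiency gain claimed there.

## 3 The role of the within-subject design

The assumptions of [6] restrict only the marginal law of the design points. In bounding the pilot error, however, the proof there asserts that a certain double kernel sum is bounded. It cites an "Assumption 4.2" that does not appear in the accepted manuscript. The next example shows that some further condition is required.

**Proposition 1.** *Let $m_i=2$. Let $X_{i1}$ be uniform on $[0,1]^2$, and put $t_{i2}=t_{i1}+\frac12 \pmod 1$ and $Z_{i2}=Z_{i1}$. Take $\mu\equiv0$, $q=1$, $W^{(i)}_{2,1}=1$, standard normal innovations, pilot bandwidths $N^{-1/5}$, second-stage bandwidths $N^{-1/6}$, and $x=(\frac34,\frac12)$. Let $K$ be a Lipschitz mean-zero density on $[-r,r]$. If $|\theta|>16r\nu_0$, then $\sqrt{N_2}\,\hat\mu^I(x)$ does not converge in law to $\mathcal N(0,\nu_0^2)$.*

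This model satisfies our conventions and Assumptions 1–6, both in our form and in that of [6]. Its bias terms vanish and $\sqrt{N_2}\,\rho_2=2$. The printed theorem would therefore give exactly the limit that Proposition 1 rules out.

## 4 Concluding remarks

The proof separates the roles of the hypotheses. Undersmoothing removes the bias of the pilot, and Assumption 7 removes its noise. The estimator $\hat\theta$ enters only through its consistency, so any other consistent estimator gives the same limit. We do not claim that Assumption 7 is the weakest possible condition. Finding the limit under rigid visit schedules, such as the one in Proposition 1, is a natural next problem.

## Appendix. Proofs of the results

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Positive constants $c,C$ do not depend on $n$. Let

$$V_s=[-rh_{t,s},rh_{t,s}]\times[-rh_{z,s},rh_{z,s}].$$

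Besides Lindeberg's central limit theorem, we use three textbook facts.

- *Schur's test* [2, Section 2.3]. For any matrix $T$, $\|T\|^2$ is at most the largest absolute row sum times the largest absolute column sum.
- *Bernstein's inequality.* If $M$ is a sum of independent variables with values in $[0,m]$, then $\Pr(|M-\mathrm EM|>u)\le2\exp\{-u^2/(2m\,\mathrm EM+2mu/3)\}$.
- *The weak law.* Centered averages of independent, uniformly integrable variables tend to zero in probability.

The matrices $B_\ell$ and $A$ are block diagonal, with bounded, strictly lower triangular blocks of size at most $m$. Their norms and absolute row sums are therefore bounded. Since $A^m=0$, the norm of $(I-A)^{-1}=\sum_{k<m}A^k$ is bounded too. By (3), every matrix $T$ that depends only on the design satisfies

$$\mathrm E\big(|T\varepsilon|^2\mid\mathcal D\big)=\sigma_e^2\|T(I-A)^{-1}\|_F^2\le C\|T\|_F^2,\qquad\text{so that}\quad T\varepsilon=O_p(\|T\|_F). \tag{4}$$

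Call observation $(i,k)$ *marked* if $X_{ij}\in x+V_2$ for some $j>k$. Let $P$ be the diagonal projection onto the marked observations. Assumptions 1–6 are in force in all three lemmas.

**Lemma 1.** *(a) With probability tending to one,*

$$\|L\|\le C,\qquad \max_\alpha\sum_{\alpha'}L_{\alpha\alpha'}^2\le C/N_1,\qquad \max_\alpha|(L\boldsymbol\mu-\boldsymbol\mu)_\alpha|\le C\rho_1 .$$

*(b) If Assumption 7 also holds, then $\|PL\|=o_p(1)$.*

**Proof.** A continuous density with mean zero is positive on an interval on each side of the origin. Hence, for each unit vector $d\in\mathbb R^3$, the continuous function $(d^\top p)^2\mathcal K$ is positive somewhere in each open quadrant. By compactness of the unit sphere, there is a $\delta>0$ with the following property: for every unit $d$, each quadrant of $[-r,r]^2$ contains an axis-parallel square of side $2\delta$ on which $(d^\top p)^2\mathcal K\ge\delta$.

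Tile $R$ by congruent rectangular cells with sides in $[\delta h_{t,1}/2,\delta h_{t,1}]$ and $[\delta h_{z,1}/2,\delta h_{z,1}]$. There are $O(N)$ cells. Let $M(Q)$ count the observations in cell $Q$, and let $M^*(Q)$ count the marked ones. Both counts are sums over subjects of independent variables in $[0,m]$. Also $cN_1\le \mathrm EM(Q)\le CN_1$ by Assumption 1, and $M^*(Q)\le M(Q)$. Bernstein's inequality, a union bound and $N_1/\ln N\to\infty$ give

$$\max_Q\big\{|M(Q)-\mathrm EM(Q)|+|M^*(Q)-\mathrm EM^*(Q)|\big\}=o_p(N_1). \tag{5}$$

After adjusting the constants, we may thus work on the event that $cN_1\le M(Q)\le CN_1$ for all $Q$.

For large $n$ and every $y\in R$, one of the four quadrants of $y+V_1$ lies in $R$. Given a unit $d$, the square chosen above in that quadrant, returned to the original scale, contains a whole cell. Therefore $d^\top G_1(y)d\ge c\delta$. It follows that $\|G_1(y)^{-1}\|\le C$ on $R$, and

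$$|L_{\alpha\alpha'}|\le \frac{C}{N_1}\,\mathbf 1\{X_{\alpha'}-X_\alpha\in V_1\}. \tag{6}$$

The rectangle $V_1$ is symmetric, and each of its translates meets a bounded number of cells. So all absolute row and column sums of $L$ are bounded. Schur's test gives the first bound in (a), and (6) gives the second. The third follows from (2), because $\mu$ differs from its tangent plane at $X_\alpha$ by $O(\rho_1)$ on $R\cap(X_\alpha+V_1)$.

For (b), Assumption 7 gives $\Pr(\alpha\text{ is marked}\mid X_\alpha)\le\eta_n$ for constants $\eta_n\to0$ that do not depend on $\alpha$. Thus $\mathrm EM^*(Q)\le\eta_n\mathrm EM(Q)$, and (5) yields $\max_QM^*(Q)=o_p(N_1)$. By (6), the largest absolute column sum of $PL$ is $o_p(1)$. Its absolute row sums are bounded, so Schur's test proves (b). □

**Lemma 2.** *We have $N_2\Gamma\Gamma^\top\to_p\mathfrak S/f(x)$, and*

$$\max_\alpha|\gamma_\alpha|=O_p(N_2^{-1}),\qquad \sum_\alpha|\gamma_\alpha|=O_p(1),\qquad \Gamma\boldsymbol\mu=H_2\beta+b_n+o_p(\rho_2).$$

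**Proof.** Write $\xi_\alpha=\xi_{2\alpha}(x)$. For every bounded measurable $g$ with compact support,

$$\frac1{N_2}\sum_\alpha g(\xi_\alpha)\to_p f(x)\int g . \tag{7}$$

Indeed, the mean converges by a change of variables, and the variance is at most $mN_2^{-2}\sum_\alpha\mathrm Eg(\xi_\alpha)^2=O(N_2^{-1})$.

In particular $G_2(x)\to_pf(x)S$, where $S=\operatorname{diag}(1,\kappa_2,\kappa_2)$. The two bounds on $\gamma_\alpha$ follow from the boundedness of $p\mathcal K$ and from (7) with $g=|p|\mathcal K$. Applying (7) to $pp^\top\mathcal K^2$ gives

$$N_2\Gamma\Gamma^\top\to_p f(x)^{-1}S^{-1}\Big(\int pp^\top\mathcal K^2\Big)S^{-1}=\mathfrak S/f(x).$$

Uniformly over $X_\alpha\in x+V_2$, Taylor's formula gives $\mu(X_\alpha)=p(\xi_\alpha)^\top H_2\beta+g_n(\xi_\alpha)+o(\rho_2)$, where

$$g_n(u,v)=\tfrac12h_{t,2}^2\mu_{tt}u^2+h_{t,2}h_{z,2}\mu_{tz}uv+\tfrac12h_{z,2}^2\mu_{zz}v^2 .$$

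Use (2) for the affine part, and (7) for each of the three monomials, whose coefficients are $O(\rho_2)$. This gives $\Gamma\boldsymbol\mu-H_2\beta=S^{-1}\int pg_n\mathcal K+o_p(\rho_2)$. Since $\kappa_1=0$, the leading term equals $b_n$. □

**Lemma 3.** *$\hat\theta\to_p\theta$.*

**Proof.** We have $\hat\varepsilon-\varepsilon=-L\varepsilon-(L\boldsymbol\mu-\boldsymbol\mu)$. On the design event of Lemma 1(a), (4) therefore gives

$$\max_\alpha\mathrm E\{(\hat\varepsilon_\alpha-\varepsilon_\alpha)^2\mid\mathcal D\}\le C(N_1^{-1}+\rho_1^2)\to0 .$$

Put $N'=N-n$. The rows of $\Pi$ and $\hat\Pi$ vanish for subjects with $m_i=1$, so we restrict all vectors to the other subjects, who have at most $2N'$ observations. Then $|\hat\varepsilon-\varepsilon|$ and $\|\hat\Pi-\Pi\|$ are $o_p(\sqrt{N'})$, while $|\varepsilon|$ and $\|\Pi\|$ are $O_p(\sqrt{N'})$. By (3),

$$\hat\Pi^\top\hat\Pi=\Pi^\top\Pi+o_p(N'),\qquad \hat\Pi^\top\hat\varepsilon=\Pi^\top\Pi\,\theta+\Pi^\top e+o_p(N').$$

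Both $\Pi^\top\Pi$ and $\Pi^\top e$ are sums of at most $N'$ independent subject contributions. These are bounded in norm by $C\sum_je_{ij}^2$, and so are uniformly integrable. Moreover $\mathrm E(\Pi^\top e)=0$, because row $(i,j)$ of $\Pi$ is independent of $e_{ij}$. The weak law gives $\Pi^\top\Pi/N'\to_p\Lambda$ and $\Pi^\top e/N'\to_p0$. As $\Lambda$ is invertible, the lemma follows. □

**Proof of Theorem 1.** Substitute $\hat\varepsilon=(I-L)\varepsilon-(L\boldsymbol\mu-\boldsymbol\mu)$ into $Y^*=\boldsymbol\mu+\varepsilon-\hat A\hat\varepsilon$, and use $e=\varepsilon-A\varepsilon$. This gives the exact identity

$$Y^*=\boldsymbol\mu+e+AL\varepsilon+(A-\hat A)(I-L)\varepsilon+\hat A(L\boldsymbol\mu-\boldsymbol\mu). \tag{8}$$

We apply $\Gamma$ to each term, noting that $\|\Gamma\|_F=O_p(N_2^{-1/2})$ by Lemma 2.

The absolute row sums of $\hat A$ are $O_p(1)$ by Lemma 3. Hence Lemmas 1(a) and 2 give

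$$\Gamma\hat A(L\boldsymbol\mu-\boldsymbol\mu)=O_p(\rho_1)=o_p(\rho_2).$$

By (4) and Lemma 1(a), each $\Gamma B_\ell(I-L)\varepsilon$ is $O_p(N_2^{-1/2})$. So Lemma 3 gives

$$\Gamma(A-\hat A)(I-L)\varepsilon=\sum_\ell(\theta_\ell-\hat\theta_\ell)\,\Gamma B_\ell(I-L)\varepsilon=o_p(N_2^{-1/2}).$$

Together with Lemma 2, these bounds show, without Assumption 7, that

$$H_2(\hat\beta^I-\beta)-b_n=\Gamma e+\Gamma AL\varepsilon+o_p(\rho_2)+o_p(N_2^{-1/2}). \tag{9}$$

If $\theta=0$, the term $\Gamma AL\varepsilon$ is zero. In general, $\gamma_\alpha=0$ unless $X_\alpha\in x+V_2$, so only the marked columns of $\Gamma A$ can be nonzero. That is, $\Gamma A=\Gamma AP$. By (4) and Lemma 1(b),

$$\Gamma AL\varepsilon=O_p\big(\|\Gamma\|_F\,\|A\|\,\|PL\|\big)=o_p(N_2^{-1/2}).$$

It remains to treat $\Gamma e$. Fix $d\in\mathbb R^3$ and put $a_\alpha=\sqrt{N_2}\,d^\top\gamma_\alpha$. By Lemma 2, $\sum_\alpha a_\alpha^2\to_pd^\top\mathfrak Sd/f(x)$ and $a_*=\max_\alpha|a_\alpha|\to_p0$. Given $\mathcal D$, the Lindeberg sum of $\sum_\alpha a_\alpha e_\alpha$ at level $\tau>0$ is at most

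$$\Big(\sum_\alpha a_\alpha^2\Big)\,\mathrm E\big(e_{11}^2\mathbf 1\{a_*|e_{11}|>\tau\}\mid\mathcal D\big)\to_p0 .$$

Apply Lindeberg's theorem along subsequences on which these limits hold almost surely. It shows that the conditional characteristic function converges in probability to that of $\mathcal N(0,\sigma_e^2d^\top\mathfrak Sd/f(x))$. Taking expectations gives $\sqrt{N_2}\,\Gamma e\rightsquigarrow\mathcal N(0,\sigma_e^2\mathfrak S/f(x))$, and (9) completes the proof. □

**Proof of Proposition 1.** Let $a^\top$ be the first row of $\Gamma$, and put $v^\top=a^\top AL$. By (9),

$$\sqrt{N_2}\,\hat\mu^I(x)=\sqrt{N_2}\,(a^\top e+v^\top\varepsilon)+o_p(1).$$

Given $\mathcal D$, the leading term is centered normal. Call its conditional standard deviation $s_n$.

The rows of $L$ sum to one by (2), so $\sum_\alpha v_\alpha=\theta\sum_ia_{i2}$. This tends in probability to $\theta/2$, by (7) applied to the second visits alone.

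By (6) and $V_1\subset V_2$, the vector $v$ is supported on the observations in $(\frac14,\frac12)+2V_2$. By (7) at the point $(\frac14,\frac12)$, there are $\{16r^2+o_p(1)\}N_2$ such observations. For large $n$ they belong to different subjects, so their errors are independent, each with variance at least one. The Cauchy–Schwarz inequality now gives

$$N_2\operatorname{var}(v^\top\varepsilon\mid\mathcal D)\ge N_2|v|^2\ge\frac{\theta^2}{64r^2}+o_p(1).$$

Also $N_2\operatorname{var}(a^\top e\mid\mathcal D)\to_p\nu_0^2$ by Lemma 2. The triangle inequality for standard deviations yields

$$s_n\ge\frac{|\theta|}{8r}-\nu_0+o_p(1),$$

and the constant on the right exceeds $\nu_0$. Hence the characteristic function of the leading term at $1$, namely $\mathrm E\exp(-s_n^2/2)$, has upper limit smaller than $\exp(-\nu_0^2/2)$. This excludes the limit $\mathcal N(0,\nu_0^2)$. □

## References

[1] J. Fan, I. Gijbels, Local Polynomial Modelling and Its Applications, Chapman & Hall, 1996.

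[2] G.H. Golub, C.F. Van Loan, Matrix Computations, 4th ed., Johns Hopkins University Press, 2013.

[3] C.-R. Jiang, J.-L. Wang, Covariate adjusted functional principal components analysis for longitudinal data, Ann. Statist. 38 (2010) 1194–1226.

[4] H. Liang, W. Härdle, R.J. Carroll, Estimation in a semiparametric partially linear errors-in-variables model, Ann. Statist. 27 (1999) 1519–1535.

[5] S. Liu, G. Li, Varying-coefficient mean–covariance regression analysis for longitudinal data, J. Statist. Plann. Inference 160 (2015) 89–106.

[6] S. Liu, J. You, H. Lian, Estimation and model identification of longitudinal data time-varying nonparametric models, J. Multivariate Anal. (2017), doi:10.1016/j.jmva.2017.02.003. Statements are cited from the accepted manuscript.

[7] Y. Mack, B.W. Silverman, Weak and strong uniform consistency of kernel regression estimates, Z. Wahrscheinlichkeitstheor. Verwandte Geb. 61 (1982) 405–415.

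[8] C. Martins-Filho, F. Yao, Nonparametric regression estimation with general parametric error covariance, J. Multivariate Anal. 100 (2009) 309–333.

[9] E. Masry, Multivariate local polynomial regression for time series: Uniform strong consistency and rates, J. Time Series Anal. 17 (1996) 571–599.

[10] M. Pourahmadi, Joint mean-covariance models with applications to longitudinal data: Unconstrained parameterisation, Biometrika 86 (1999) 677–690.

[11] C.J. Stone, Consistent nonparametric regression, Ann. Statist. 5 (1977) 595–620.

[12] L. Su, A. Ullah, Y. Wang, Nonparametric regression estimation with general parametric error covariance: A more efficient two-step estimator, Empir. Econ. 45 (2013) 1009–1024.

[13] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[14] Z. Xiao, O.B. Linton, R.J. Carroll, E. Mammen, More efficient local polynomial estimation in nonparametric regression with autocorrelated errors, J. Amer. Statist. Assoc. 98 (2003) 980–992.

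[15] W. Yao, R. Li, New local estimation procedure for a non-parametric regression function for longitudinal data, J. R. Stat. Soc. Ser. B 75 (2013) 123–138.
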